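# Strong Consistency of Density and Copula Estimators for Pairwise Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time series whose observations share a bounded density and whose pair densities at lag $h$ differ from the product density by a relative error $O(g(h))$, where $g(h)\downarrow0$. Suitably tuned linear wavelet estimators of the density and the copula are then consistent in probability. We determine when they are consistent almost surely, for compactly supported wavelets and deterministic nondecreasing resolutions. For the density of a stationary series, with about $T^\alpha$ coefficients per unit volume and $0<\alpha<1$, the necessary and sufficient condition is $\sum g(h)/(h\log h)<\infty$. If no bound on the decay of $g$ is known, then no estimator is strongly consistent over the whole class. This holds for the copula density under stationarity, and for the copula itself without stationarity.

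**KEYWORDS:** copula, density, pairwise mixing, strong consistency, time series, wavelet

## 1 Introduction

The copula of a multivariate time series is usually estimated from a single record, and the estimate is revised as the record grows. Convergence in probability makes a large error unlikely at any given late date. It still allows large errors to recur forever along almost every record. Strong, or almost sure, consistency excludes this.

Morettin, Toloi, Chiann and de Miranda (2011), MTCM below, estimate the joint density by a linear wavelet smoother and obtain the copula by integration and inversion. They do not require stationarity, only a common density $f$. Their dependence conditions involve just the differences $f_{t,s}-f\otimes f$, where $f_{t,s}$ is the density of two observations, and prescribe no rate of decay. Their conclusions are convergence in mean square for the density and in probability for the copula.

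In this paper we find how far these conclusions can be strengthened. We assume that
$$|f_{t,s}-f\otimes f|=O\big(g(|t-s|)\big)\,f\otimes f,\qquad g(h)\downarrow0 .$$
This implies the three mixing conditions of MTCM, so our counterexamples satisfy those conditions too. Let $M(T)$ be the number of wavelet coefficients per unit volume used with $T$ observations.

Our first result is a necessary and sufficient condition on $(g,M)$ for the density estimator to be strongly consistent over the stationary class. It covers every deterministic resolution that increases to infinity in each coordinate. For $M(T)\asymp T^\alpha$, $0<\alpha<1$, it reads $\sum g(h)/(h\log h)<\infty$. Without stationarity the condition becomes $\sum g(h)/h<\infty$. For stationary pairwise independent data it is $\sum M(T)/T^2<\infty$, which is stronger than the usual requirement $M(T)=o(T)$.

Our second result concerns arbitrary estimators, for bivariate series. When $g$ ranges over a family, a strongly consistent estimator exists if and only if the family has a common rate of decay, however slow. This applies to the copula density of stationary series and to the copula itself when stationarity is dropped. Thus no change of estimator makes the rate-free conclusions of MTCM hold almost surely.

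Section 2 collects background material and Section 3 reviews earlier work. Section 4 defines the processes and the estimators. The results are stated in Section 5, and the processes behind the lower bounds are built in Section 6. Section 7 contains final remarks. All proofs are in the Appendix.

## 2 Background

### 2.1 Copulas

Let $F$ be a distribution function on $\mathbb R^d$ with density $f$, margins $F_i$ and marginal densities $f_i$. Its copula $C$ and copula density $c$ satisfy
$$F(\mathbf x)=C(F_1(x_1),\dots,F_d(x_d)),\qquad f(\mathbf x)=c(F_1(x_1),\dots,F_d(x_d))\prod_i f_i(x_i).$$
Every copula satisfies $|C(\mathbf u)-C(\mathbf v)|\le\sum_i|u_i-v_i|$. See Nelsen (2006).

### 2.2 Wavelets

Let $\phi$ be a bounded, compactly supported father wavelet of an orthonormal multiresolution analysis, with $\sum_k\phi(x-k)=1$. The Haar and Daubechies families are examples. For $J=(J_1,\dots,J_d)$ with nonnegative integer entries, put $|J|=\sum_i J_i$ and
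$$K_J(\mathbf x,\mathbf y)=\prod_{i=1}^d2^{J_i}\sum_k\phi(2^{J_i}x_i-k)\phi(2^{J_i}y_i-k).$$
The operators $\Pi_J$ with these kernels are orthogonal projections in $L_2(\mathbb R^d)$. Their ranges increase with $J$, and $\Pi_Jf\to f$ in $L_2$ as $\min_iJ_i\to\infty$. There are constants $a,\Lambda\ge1$, depending only on $\phi$ and $d$, such that
$$\int K_J(\mathbf x,\mathbf y)d\mathbf y=1,\qquad\int|K_J(\mathbf x,\mathbf y)|d\mathbf y\le\Lambda,\qquad|K_J|\le\Lambda2^{|J|},\tag{1}$$
$$K_J(\mathbf x,\mathbf y)=0\quad\text{if }|x_i-y_i|>a2^{-J_i}\text{ for some }i.\tag{2}$$

For $u\in[0,1)$ we write $r_l(u)=1$ or $-1$ according as the $l$-th binary digit of $u$ is $0$ or $1$.

### 2.3 Tools from probability

A *Bernoulli shift* is a process $\mathbf X_t=G(\zeta_t,\zeta_{t-1},\dots)$ with i.i.d. $\zeta_t$. It is strictly stationary and ergodic.

The dominated ergodic theorem (Krengel, 1985) says that a nonnegative stationary sequence satisfies
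$$E\Big(\sup_{R\ge1}\frac1R\sum_{r=1}^RY_r\Big)^2\le4EY_1^2.\tag{3}$$
The lemma of Kochen and Stone (1964) says that, if $\sum P(E_k)=\infty$, then
$$P(E_k\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{k\le n}P(E_k)\big)^2}{\sum_{k,l\le n}P(E_k\cap E_l)}.\tag{4}$$

## 3 Strong consistency for i.i.d. and time series data

### 3.1 I.i.d. data

For independent observations, weak and strong $L_1$ consistency of kernel estimators and cubic histograms are equivalent. Both hold when the bandwidth $b_T$ satisfies $b_T\to0$ and $Tb_T^d\to\infty$. See Devroye (1983) and Devroye and Györfi (1985). The strong law of large numbers extends to pairwise independent observations (Etemadi, 1981). We shall see that the equivalence for histograms does not.

### 3.2 Time series data

Conditions on $f_{t,s}-f\otimes f$ are classical in the mean square theory of density estimation; see Castellana and Leadbetter (1986). Almost sure results commonly use assumptions on the whole past, such as conditional densities (Györfi, 1981) or mixing rates (Masry, 1997). For averages of a fixed bounded function, the condition $\sum g(h)/h<\infty$ comes from Davenport, Erdős and LeVeque (1963) and Lyons (1988). Iterated logarithms appear in the strong laws of Gaposhkin (1977) for weakly stationary sequences. We know of no earlier exact condition linking pairwise dependence to the resolution of a density estimator.

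Adams and Nobel (1998) proved that no density estimator is consistent, even in probability, for all stationary ergodic processes. In our class, consistency in probability is available, and the issue is the gap between the two modes of convergence.

Two works on this gap are closest to ours. Blackwell (1980) showed that no Borel function identifies almost surely the limit of every binary sequence that converges in probability to a constant. Theorem 4 adapts his category argument to identically distributed observations. Yao (2026) constructed two families of stationary ergodic processes that can be distinguished weakly but not strongly, which disproves part of a conjecture of Ryabko (2019). That construction uses independent, slowly switching components, and so does our Theorem 3.

Yao's families are designed for the separation. Here the class is fixed in advance by a standard dependence condition, and the switching must respect a prescribed bound on every pair density. This control is what yields exact thresholds.

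## 4 Wavelet estimators

Let $\{\mathbf X_t,t\in\mathbb Z\}$ be a $d$-dimensional process, observed for $t=1,\dots,T$.

**Assumption 1.** *All $\mathbf X_t$ have the same bounded density $f$, whose marginal densities are square integrable.*

This is the basic assumption of MTCM. For $t\ne s$, let $f_{t,s}$ be the density of $(\mathbf X_t,\mathbf X_s)$ and put $q_{t,s}=f_{t,s}-f\otimes f$. Let $\Delta(h)$ be the least constant such that
$$|q_{t,t+h}(\mathbf x,\mathbf y)|\le\Delta(h)f(\mathbf x)f(\mathbf y)\quad\text{a.e., for all }t.$$

**Assumption 2.** *The pair densities exist, $\Delta(h)<\infty$ for all $h\ge1$, and $\Delta(h)\to0$.*

Let $\mathcal P$ be the class of processes satisfying both assumptions, and $\mathcal S$ the class of its strictly stationary members. An *envelope* is a nonincreasing function $g:\{1,2,\dots\}\to[0,1]$ that tends to zero. We write $\mathcal P(g)$ and $\mathcal S(g)$ for the subclasses in which $\Delta(h)=O(g(h))$ as $h\to\infty$.

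Assumption 2 implies Assumptions 2, 3 and 4 of MTCM, with the sum in the last one taken over the scales used by the estimator. Indeed, every wavelet coefficient of $q_{t,t+h}$ is at most $\Delta(h)\|f\|_2^2$ in absolute value. The sum of the diagonal coefficients is $\iint K_Jq_{t,t+h}$, which by (1) is at most $\Lambda\Delta(h)\|f\|_2^2$ in absolute value.

The linear wavelet estimator is
$$\hat f_{J,T}(\mathbf x)=\frac1T\sum_{t=1}^TK_J(\mathbf x,\mathbf X_t).$$
It is the estimator of MTCM with wavelet scales up to $J_i-1$.

**Assumption 3.** *Each $J_i=J_i(T)$ is deterministic, nondecreasing and tends to infinity.*

Put $\hat f_T=\hat f_{J(T),T}$ and $M(T)=2^{|J(T)|}$. Let $\hat F_T(\mathbf x)=\int_{-\infty}^{\mathbf x}\hat f_T$, with margins $\hat F_{T,i}$. The copula estimator is
$$\hat C_T(\mathbf u)=\hat F_T(\hat x_1,\dots,\hat x_d),\qquad\hat x_i=\inf\{x:\hat F_{T,i}(x)\ge u_i\},\quad\mathbf u\in(0,1)^d.$$
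By continuity, $\hat F_{T,i}(\hat x_i)=u_i$. The Lipschitz property of $C$ then gives
$$\|\hat C_T-C\|_\infty\le(d+1)\|\hat F_T-F\|_\infty\le(d+1)\|\hat f_T-f\|_1.\tag{5}$$
To estimate $c$, we take the copula density $\hat c_{J,T}$ of the normalized positive part of $\hat f_{J,T}$.

The following two facts are elementary.

**Lemma 1.** *Let the process be in $\mathcal P$, let $L$ be $K_J$ or $|K_J|$, and let $I$ consist of $T$ consecutive integers. Then $\bar L=EL(\cdot,\mathbf X_1)$ satisfies $\|\bar L\|_2\le\Lambda\|f\|_2$, and*
$$E\Big\|\frac1T\sum_{t\in I}L(\cdot,\mathbf X_t)-\bar L\Big\|_2^2\le\frac{\Lambda^2}T\Big(2^{|J|}+2\|f\|_2^2\sum_{h<T}\Delta(h)\Big).$$

**Lemma 2.** *Fix a sample path and a sequence of pairs $(J,T)$ with $\min_iJ_i\to\infty$. If $\hat f_{J,T}\to f$ in $L_2$, then $\hat f_{J,T}\to f$ and $\hat c_{J,T}\to c$ in $L_1$.*

Hence, under Assumption 3 with $M(T)=o(T)$, the estimators of $f$, $c$ and $C$ are consistent in probability throughout $\mathcal P$.

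## 5 Properties of the estimators

### 5.1 Linear wavelet estimators

Given an envelope $g$, define
$$n_1=1,\qquad n_{k+1}=\min\big\{T:\ M(T)>\max\{M(n_k),\,n_kg(n_k)\}\big\}.\tag{6}$$
Roughly speaking, a stationary process can produce a large error at time $n_k$ with probability of order $g(n_k)$, independently for different $k$. The next theorem shows that this and the ordinary variance term are the only obstructions to strong consistency.

**Theorem 1.** *Let $d\ge1$, let $g$ be an envelope, and let Assumption 3 hold. The following are equivalent.*

*(i) $\|\hat f_T-f\|_2\to0$ almost surely for every process in $\mathcal S(g)$.*

*(ii) $\|\hat f_T-f\|_1\to0$ almost surely for every process in $\mathcal S(g)$.*

*(iii) $\sum_TM(T)/T^2<\infty$ and $\sum_kg(n_k)<\infty$.*

*(iv) There are positive integers $\ell_1<\ell_2<\cdots$ with $\sum_k\{M(\ell_{k+1}-1)/\ell_k+g(\ell_k)\}<\infty$.*

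*If (iii) fails, there is a Bernoulli shift with $\mathbf X_t$ uniform on $[0,1]^d$ and $\Delta(h)\le g(h)$ for all $h$, such that*
$$\limsup_T\|\hat f_T-f\|_1\ge1/32\quad\text{almost surely.}$$
*If the first series in (iii) diverges, this process can be taken pairwise independent.*

For example, $M(T)\asymp T/\log T$ satisfies the resolution condition of MTCM, but strong consistency then fails for a stationary series with $q_{t,s}\equiv0$. For the usual resolutions the criterion takes a simpler form.

**Corollary 1.** *In Theorem 1, suppose that $T^\alpha\le M(T)\le T^{\alpha'}$ for large $T$, where $0<\alpha<\alpha'<1$. Then (i)–(iv) hold if and only if*
$$\sum_{h\ge2}\frac{g(h)}{h\log h}<\infty.$$

Thus a decay of order $(\log\log h)^{-\gamma}$ suffices exactly when $\gamma>1$.

From now on the statements are for $d=2$. The next theorem measures the cost of dropping stationarity. The sufficiency assertions in part (ii) follow from classical strong laws.

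**Theorem 2.** *Let $g$ be an envelope and let Assumption 3 hold.*

*(i) $\|\hat f_T-f\|_2\to0$ almost surely for every process in $\mathcal P(g)$ if and only if $\sum M(T)/T^2<\infty$ and $\sum g(h)/h<\infty$.*

*(ii) $\|\hat C_T-C\|_\infty\to0$ almost surely for every process in $\mathcal S$. The same holds for every process in $\mathcal P(g)$ if and only if $\sum g(h)/h<\infty$.*

### 5.2 Arbitrary estimators

An estimator or test is any sequence of measurable functions of $(\mathbf X_1,\dots,\mathbf X_T)$. Thresholding and data-driven resolutions are therefore allowed.

Let $\mathcal A$ consist of the finitely dependent processes in $\mathcal S$ with density
$$c(u,v)=1+\theta W(u)r_1(v),\qquad(u,v)\in[0,1)^2,\tag{7}$$
where $1/2\le\theta\le1$ and $W$ is a dyadic step function with values $\pm1$ and integral zero. These are copula densities with $\|c-1\|_1=\theta$. Note that $\mathcal A\subset\mathcal S(g)$ for every $g$.

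**Theorem 3.** *Let $\varphi_T\in\{0,1\}$ be tests with $P(\varphi_T=1)\to1$ for every process in $\mathcal A$. There are integers $N_1<N_2<\cdots$ with the following property. For every envelope with $\sum_kg(N_k)=\infty$, there is a Bernoulli shift with $\mathbf X_t$ uniform on $[0,1]^2$ and $\Delta(h)\le g(h)$ for all $h$, such that almost surely $\varphi_T=1$ infinitely often.*

Such envelopes always exist: take $g=1/k$ on $(N_{k-1},N_k]$. If $\hat c_T$ is any estimator that is $L_1$ consistent in probability on $\mathcal A$, the theorem applies to the test $\|\hat c_T-1\|_1>1/4$. So for some process in $\mathcal S$ with the independence copula, the error of $\hat c_T$ exceeds $1/4$ infinitely often, almost surely.

The same argument applies to $f$. It also applies to the coefficient $\xi=6\iint(\partial_uC-v)^2\,du\,dv$ of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), which equals $\theta^2/2$ for (7).

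Without stationarity the obstruction reaches the copula itself, even when the whole infinite record is available. Let
$$c_\theta(u,v)=1+\theta(1-2u)(1-2v),\qquad|\theta|\le1,$$
be the Farlie–Gumbel–Morgenstern densities. Let $\mathcal P_\theta(g)$ consist of the processes in $\mathcal P$ with common density $c_\theta$ such that each component series is i.i.d., and both $\Delta(h)$ and the $\beta$-mixing coefficient at lag $h$ are at most $g(h)$.

**Theorem 4.** *For every Borel set $D$ of paths $(\mathbf X_1,\mathbf X_2,\dots)$ there are integers $N_1<N_2<\cdots$ with the following property. For every envelope with $\sum_kg(N_k)=\infty$, either $P(D)>0$ for some process in $\mathcal P_0(g)$, or $P(D)<1$ for some process in $\mathcal P_{1/2}(g)$.*

Together, these results identify the prior information that strong consistency requires.

**Theorem 5.** *For a nonempty family $\mathcal G$ of envelopes, the following are equivalent.*

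*(i) There is an envelope $g_0$ with $g=O(g_0)$ for every $g\in\mathcal G$.*

*(ii) Some estimator of $c$ is strongly $L_1$ consistent on $\bigcup_{g\in\mathcal G}\mathcal P(g)$.*

*(iii) Some estimator of $c$ is strongly $L_1$ consistent on $\bigcup_{g\in\mathcal G}\mathcal S(g)$.*

*(iv) Some estimator of $C(1/2,1/2)$ is strongly consistent on $\bigcup_{g\in\mathcal G}\mathcal P(g)$.*

*All four statements fail when $\mathcal G$ is the family of all envelopes.*

## 6 Some examples

**(1) Stationary series.** We construct signs $\varepsilon_{j,t}$, $j\ge1$, $t\in\mathbb Z$. After the binary digits of a point of $[0,1)^d$ have been enumerated in some order, $\varepsilon_{j,t}$ specifies the $j$-th digit of $\mathbf X_t$. The rows $j=1,2,\dots$ are built in turn, each from new independent variables.

An *ordinary* row consists of i.i.d. fair signs. A *special* row $j$ has positive integer parameters $m<j$, $H$, $N$ and $B$, with $B$ a power of two. Its *address* at time $t$ is
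$$A_t=(\varepsilon_{j-m,t},\dots,\varepsilon_{j-1,t}).$$
For every $t$, draw independently:

- a priority $\omega_t$, uniform on $[0,1]$;
- a table $w_t:\{\pm1\}^m\to\{\pm1\}$ with i.i.d. fair entries;
- a key $\kappa_t$ and a label $\lambda_t$, each uniform on $\{0,1\}^{\log_2B}$;
- a fair sign $e_t$.

Let $\tau(t)$ be the time in $(t-N,t]$ with the smallest priority. Call $t$ *repeated* if $(A_s,\lambda_s)=(A_t,\lambda_t)$ for some $s\in[t-H,t)$. Set
$$\varepsilon_{j,t}=\begin{cases}e_t,&\text{if $t$ is repeated},\\ w_{\tau(t)}(A_t)\,(-1)^{\kappa_{\tau(t)}\cdot\lambda_t},&\text{otherwise.}\end{cases}\tag{8}$$

For $0\le h<N$, we have $\tau(t)=\tau(t+h)$ exactly when the smallest priority in the union of the two windows lies in their intersection. In that case $\tau$ is constant on $[t,t+h]$. Thus
$$P(\tau(t)=\tau(t+h))=\frac{N-h}{N+h}.\tag{9}$$

With probability $1/B$ the current key is zero. For a stretch of order $N$, digit $j$ is then a fixed function of the address at all nonrepeated times, and the data appear to have a different density. The parities in (8) are the classical device for producing pairwise independent signs. They hide these stretches from all pairs of times except those with the same address and label. The rule for repeated times removes that exception at lags up to $H$.

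**Lemma 3.** *Suppose that the open intervals $(H,N)$ of the special rows are disjoint. Then $\{\mathbf X_t\}$ is a Bernoulli shift and $\mathbf X_t$ is uniform on $[0,1]^d$. If $h$ lies in the interval of a special row, then $\Delta(h)\le1/B$, with the $B$ of that row. Otherwise $\Delta(h)=0$. For fixed $j$ and $t$, the signs $\varepsilon_{j+1,t},\varepsilon_{j+2,t},\dots$ are i.i.d. fair and independent of all variables used in rows $1,\dots,j$.*

**(2) Nonstationary series.** Fix $\theta\in\{0,1/2\}$, integers $1\le N_0<N_1<\cdots$, signs $z_t^*$ and an envelope $g$. Put $I_k=(N_{k-1},N_k]$ and $p_k=g(N_k)/12$.

Draw signs $z_t$ as follows, independently on different blocks. For $t\le N_0$ they are independent with mean $\theta$. With probability $p_k$, block $I_k$ is *copied*, meaning that we set $z_t=z_t^*$ throughout it. Otherwise its signs are independent with means
$$\frac{\theta-p_kz_t^*}{1-p_k}\in[-1,1].$$
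Given all the signs, let the $\mathbf X_t$ be independent with densities $c_{z_t}$.

**Lemma 4.** *This process belongs to $\mathcal P_\theta(g)$. If $\sum g(N_k)=\infty$, then almost surely infinitely many blocks are copied.*

## 7 Further remarks

Increasing bijections of the coordinates change neither the copula nor $\Delta$. The examples in Theorems 3 and 4 may therefore be given standard normal margins. They then also meet the regularity condition that MTCM impose for their copula theorem.

Our sufficient conditions use Assumption 2, which is stronger than the covariance conditions of MTCM. Our stationary counterexamples are Bernoulli shifts, and we make no claim that they are strongly mixing.

The sufficiency proof of Theorem 1 uses the nesting of the projections $\Pi_J$. We have not established the corresponding exact criterion for kernel estimators, although Theorems 3–5 apply to them.

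## Appendix

**Proof of Lemma 1.** Put $\Gamma(\mathbf x,\mathbf y)=\int L(\mathbf z,\mathbf x)L(\mathbf z,\mathbf y)d\mathbf z$. By (1), $\Gamma(\mathbf x,\mathbf x)\le\Lambda^22^{|J|}$ and $\int|\Gamma(\mathbf x,\mathbf y)|d\mathbf y\le\Lambda^2$. Symmetry and $2f(\mathbf x)f(\mathbf y)\le f(\mathbf x)^2+f(\mathbf y)^2$ give
$$\|\bar L\|_2^2\le\iint|\Gamma|\,f\otimes f\le\Lambda^2\|f\|_2^2 .$$
Expand the expected squared norm of the centered sum. Each diagonal term is at most $\Lambda^22^{|J|}$. The term with indices $t\ne s$ is $\iint\Gamma q_{t,s}\le\Delta(|t-s|)\Lambda^2\|f\|_2^2$. Summing and dividing by $T^2$ proves the bound. ∎

**Proof of Lemma 2.** Let $\mu_T$ be the empirical measure. If $\chi$ is continuous with compact support, then $\Pi_J\chi\to\chi$ uniformly, by (1) and (2). Hence
$$\int\chi\,d\mu_T=\int\chi\hat f_{J,T}+o(1)\to\int\chi f,$$
so the measures $\mu_T$ are tight. Also
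$$\int_{\|\mathbf x\|_\infty>\rho+a}|\hat f_{J,T}|\le\Lambda\,\mu_T\{\|\mathbf x\|_\infty>\rho\}.$$
Together with $L_2$ convergence on cubes, this gives $L_1$ convergence. The normalized positive parts then converge to $f$ in $L_1$ as well.

Let $p$ be a density with copula density $c_p$, marginal densities $p_i$ and margins $G_i$. For continuous $c'$ on $[0,1]^d$,
$$\|c_p-c'\|_1=\int\Big|p(\mathbf x)-c'(G_1(x_1),\dots,G_d(x_d))\prod_ip_i(x_i)\Big|d\mathbf x .$$
The right side is continuous in $p$ for the $L_1$ norm. Therefore $\limsup\|\hat c_{J,T}-c\|_1\le2\|c-c'\|_1$, which can be made arbitrarily small. ∎

**Proof of Lemma 3.** Let $\zeta_t$ collect the variables drawn with time index $t$ in all rows. The construction commutes with shifts and uses only $\zeta_s$, $s\le t$, to form $\mathbf X_t$. So the process is a Bernoulli shift.

Let $\mathcal F_j$ be generated by all variables used in rows $1,\dots,j$. Given $\mathcal F_{j-1}$, each $\varepsilon_{j,t}$ is a fair sign. This proves uniformity and the last assertion.

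Fix $s<t$ and a special row $j$. Condition on $\mathcal F_{j-1}$ and on the priorities and labels of row $j$. The product $\varepsilon_{j,s}\varepsilon_{j,t}$ has mean zero if either time is repeated, if $\tau(s)\ne\tau(t)$, or if $A_s\ne A_t$. In each of these cases it contains an independent fair sign. In the remaining case it equals $(-1)^{\kappa_{\tau(t)}\cdot(\lambda_s+\lambda_t)}$, whose mean is $1\{\lambda_s=\lambda_t\}$.

A nonzero mean thus requires $\lambda_s=\lambda_t$. It also requires $t-s<N$, since $\tau(s)=\tau(t)$, and $t-s>H$, since $t$ is not repeated. Consequently
$$0\le E(\varepsilon_{j,s}\varepsilon_{j,t}\mid\mathcal F_{j-1})\le B^{-1}1\{H<t-s<N\}.$$

Given the first $j-1$ digits of $\mathbf X_s$ and $\mathbf X_t$, the next pair of signs therefore equals $(x,y)$ with probability $(1+\rho xy)/4$, where $\rho$ obeys the same bounds. For ordinary rows $\rho=0$. At a given lag at most one row can have $\rho\ne0$. Every product of dyadic boxes hence has probability between $1-1/B$ and $1+1/B$ times its volume, and equal to its volume if there is no such row. These bounds extend to Borel sets, which proves the claims about $\Delta$. ∎

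**Proof of Lemma 4.** We have $Ez_t=\theta$, and $c_\theta$ is affine in $\theta$, so $\mathbf X_t$ has density $c_\theta$. Given the signs, each component series is i.i.d. uniform. The same is then true unconditionally.

For distinct $s,t\in I_k$,
$$|\mathrm{Cov}(z_s,z_t)|=\frac{p_k}{1-p_k}|z_s^*-\theta|\,|z_t^*-\theta|\le3p_k.$$
Since $q_{s,t}=\mathrm{Cov}(z_s,z_t)(c_1-1)\otimes(c_1-1)$ and $c_\theta\ge1/2$, the relative error is at most $12p_k=g(N_k)\le g(|t-s|)$. All other pairs are independent.

The past up to $t$ and the future from $t+h$ are independent unless both times lie in one block $I_k$. In that case they are independent given that $I_k$ is not copied. Their joint law is within $p_k$ of this conditional law in total variation, and the product of their laws is within $2p_k$ of it. So the $\beta$-mixing coefficient is at most $3p_k\le g(h)$.

The last assertion is the second Borel–Cantelli lemma. ∎

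**Proof of Theorem 1.** Let $T_1<T_2<\cdots$ be the jump times of $M$. The jump at $T_k$ lies between $M(T_k)/2$ and $M(T_k)$, and $\sum_{T\ge T_k}T^{-2}\asymp1/T_k$. Hence
$$\sum_TM(T)/T^2<\infty\iff\sum_kM(T_k)/T_k<\infty.\tag{10}$$

*(iii) implies (iv).* By (6), $M(n_{k+1}-1)/n_k\le M(n_k)/n_k+g(n_k)$. The $n_k$, $k\ge2$, are distinct jump times. By (10) we may take $\ell_k=n_k$.

*(iv) implies (i).* Thin the sequence by keeping, after each retained term, the first term that is at least twice as large. Each new ratio in (iv) is at most twice the last of the old ratios that it replaces. We may therefore assume $\ell_{k+1}\ge2\ell_k$.

For $\ell_j\le h<\ell_{j+1}$ we then have $\sum_{k:\ell_k>h}1/\ell_k\le2/\ell_{j+1}$, and $\Delta(h)=O(g(\ell_j))$. Interchanging sums gives
$$\sum_k\frac1{\ell_k}\Big(M(\ell_{k+1}-1)+\sum_{h<\ell_k}\Delta(h)\Big)<\infty.\tag{11}$$

Fix $\delta\in(0,1)$. For each $k$, put $J'=J(\ell_{k+1}-1)$ and split the positive integers into consecutive blocks of length $b=\lceil\delta\ell_k\rceil$. Let $Y_r$ be the sum of the two norms in Lemma 1, for $L=K_{J'}$ and $L=|K_{J'}|$, computed on block $r$. The sequence $Y_r$ is stationary. Put
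$$Y_k^*=\sup_R\frac1R\sum_{r\le R}Y_r.$$
Since $\delta\ell_k\le b\le\ell_k$, Lemma 1, (3) and (11) give $\sum_kE(Y_k^*)^2<\infty$. Hence $Y_k^*\to0$ almost surely.

Let $\ell_k\le T<\ell_{k+1}$ and $R=\lfloor T/b\rfloor\ge1$, and consider
$$S_T=\sum_{t\le T}\{K_{J'}(\cdot,\mathbf X_t)-\Pi_{J'}f\}.$$
The complete blocks contribute at most $b\sum_{r\le R}Y_r$ to its norm. On the incomplete block, the sum of the kernels is dominated pointwise by the sum of their absolute values over all of block $R+1$. That function has norm at most $b(Y_{R+1}+\Lambda\|f\|_2)$. The centering terms add at most $b\|f\|_2$.

The projections are nested, so $\hat f_T-\Pi_{J(T)}f=\Pi_{J(T)}S_T/T$ almost surely. Therefore
$$\|\hat f_T-\Pi_{J(T)}f\|_2\le\frac{\|S_T\|_2}T\le2Y_k^*+\frac b{\ell_k}(\Lambda+1)\|f\|_2 .$$
Let $k\to\infty$, and then $\delta\to0$ along a sequence. Since $\Pi_{J(T)}f\to f$, (i) follows.

*(i) implies (ii).* This follows from Lemma 2.

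*(ii) implies (iii).* Suppose that (iii) fails. We construct the process described in the theorem in three steps.

*Step 1: the rows.* Choose an integer $s_0\ge1$ with
$$2da(1+\Lambda)2^{-s_0}\le1/16.$$
Index the digits of a point by pairs $(i,l)$, where $i$ is the coordinate and $l$ the binary place. By Assumption 3, they can be enumerated so that each set $\{(i,l):l\le J_i(T)-s_0\}$ is an initial segment.

Choose parameters in one of two ways.

(a) If $\sum M(T)/T^2=\infty$, take $H_k=N_k=T_k$. Let $B_k\ge1$ be the least power of two that is at least $2^{ds_0+3}T_k/M(T_k)$.

(b) Otherwise $\sum g(n_k)=\infty$, so $g>0$. Take $H_k=n_{k-1}$ and $N_k=n_k$. Let $B_k$ be the least power of two that is at least $2^{ds_0+3}/g(n_k)$.

Keep only those $k\ge2$ for which $\min_iJ_i(N_k)\ge s_0+2$. Make row $j_k=|J(N_k)|-ds_0$ special, with parameters $m_k=j_k-1$, $H_k$, $N_k$ and $B_k$. These rows are distinct, because the $N_k$ are jump times. All other rows are ordinary.

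In case (a) the intervals $(H_k,N_k)$ are empty, so the process is pairwise independent by Lemma 3. In case (b) they are disjoint, and on the $k$-th one $\Delta(h)\le1/B_k\le g(n_k)\le g(h)$.

In both cases $2^{m_k}=2^{-ds_0-1}M(N_k)$, and
$$\sum_k1/B_k=\infty,\qquad H_k\le2^{m_k}B_k/4.\tag{12}$$
In case (a) the divergence follows from (10). In case (b) the inequality follows from (6), since
$$2^{m_k}B_k/4\ge M(n_k)/g(n_k)>n_{k-1}g(n_{k-1})/g(n_k)\ge n_{k-1}.$$

The pair densities are at most $2$, so addresses at two different times agree with probability at most $2\cdot2^{-m_k}$. The labels are independent of the addresses. By (12), a given time is repeated in row $j_k$ with probability at most $2H_k2^{-m_k}/B_k\le1/2$.

*Step 2: an error at time $N_k$.* Fix $k$, write $N=N_k$ and $J=J(N)$, and use the variables of row $j_k$. Let
$$G_k=\{\kappa_{\tau(1)}=0\}.$$
These events are independent for different $k$, and $P(G_k)=1/B_k$.

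For $\mathbf x\in[0,1)^d$ with digit signs $\varepsilon_1(\mathbf x),\varepsilon_2(\mathbf x),\dots$, put
$$W(\mathbf x)=w_{\tau(1)}\big(\varepsilon_1(\mathbf x),\dots,\varepsilon_{j_k-1}(\mathbf x)\big)\,\varepsilon_{j_k}(\mathbf x),$$
and put $W=0$ elsewhere. Then $|W|\le1$ and $\int Wf=0$. Thus
$$\|\hat f_N-f\|_1\ge Z_k:=\int W\hat f_N=\frac1N\sum_{t=1}^N\Pi_JW(\mathbf X_t),\qquad|Z_k|\le\Lambda.$$

On $G_k$ we have $W(\mathbf X_t)=1$ whenever $t$ is not repeated and $\tau(t)=\tau(1)$. At all other times, $W(\mathbf X_t)$ has conditional mean zero given the addresses, labels, priorities and keys. The events $G_k$, $\{\tau(t)=\tau(1)\}$ and $\{t\text{ is not repeated}\}$ are independent. By (9),
$$E\Big(\frac1N\sum_{t=1}^NW(\mathbf X_t)\,\Big|\,G_k\Big)\ge\frac1{2N}\sum_{h=0}^{N-1}\frac{N-h}{2N}\ge\frac18 .$$

The function $W$ is constant on dyadic boxes with sides $2^{s_0-J_i}$. By (1) and (2), $\Pi_JW(\mathbf x)=W(\mathbf x)$ unless some $x_i$ is within $a2^{-J_i}$ of a face of its box. Such points occupy a fraction at most $2da2^{-s_0}$ of each box. The position of $\mathbf X_t$ within its box is determined by the digits after $j_k$, so by Lemma 3 it is uniform and independent of $G_k$. Hence
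$$E\big(|\Pi_JW-W|(\mathbf X_t)\mid G_k\big)\le2da(1+\Lambda)2^{-s_0}\le1/16.$$
It follows that $E(Z_k\mid G_k)\ge1/16$, and so $P(Z_k\ge1/32\mid G_k)\ge1/(32\Lambda)$.

*Step 3: recurrence.* Put $E_k=G_k\cap\{Z_k\ge1/32\}$. Then $P(E_k)\ge1/(32\Lambda B_k)$, while $P(E_k)\le1/B_k$ and $P(E_k\cap E_l)\le1/(B_kB_l)$ for $k\ne l$. By (4) and (12), infinitely many $E_k$ occur with probability at least $(32\Lambda)^{-2}$.

Shifting the record by one step changes $\hat f_T$ by at most $2\Lambda/T$ in $L_1$. The variable $\limsup_T\|\hat f_T-f\|_1$ is therefore shift invariant. By ergodicity it is almost surely constant, and the constant is at least $1/32$. ∎

**Proof of Corollary 1.** For every $\rho>1$, monotonicity of $g$ shows that the stated series converges if and only if $\sum_kg(\lceil\exp(\rho^k)\rceil)$ does.

If it converges, take $1<\rho<1/\alpha'$ and $\ell_k=\lceil\exp(\rho^k)\rceil$ for large $k$. Then $M(\ell_{k+1}-1)/\ell_k\le\exp\{-(1-\alpha'\rho)\rho^k\}$, so (iv) holds.

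Conversely, for large $k$ the maximum in (6) is at most $n_k$. Hence $n_{k+1}\le n_k^{1/\alpha}+1$, and eventually $n_k\le\exp\{(3/\alpha)^k\}$. If the stated series diverges, so does $\sum g(n_k)$. ∎

**Proof of Theorem 2.** We begin with (ii). Let $F_T$ be the empirical distribution function. By (1) and (2),
$$\|\hat F_T-F_T\|_\infty\le(1+\Lambda)\sum_i\sup_x\mu_T\{\mathbf y:|y_i-x|\le a2^{-J_i(T)}\}.\tag{13}$$
The right side tends to zero whenever the empirical margins converge uniformly to continuous limits. Moreover,
$$\mathrm{Var}\,F_T(\mathbf x)\le\frac1T\Big(1+2\sum_{h<T}\Delta(h)\Big)\to0.$$

For a stationary process, the ergodic theorem now gives $F_T(\mathbf x)\to F(\mathbf x)$ almost surely. For a process in $\mathcal P(g)$ with $\sum g(h)/h<\infty$, the variances are summable along $T=\lceil\rho^k\rceil$ for every $\rho>1$. Monotonicity of $TF_T(\mathbf x)$ in $T$ then gives the same limit. In both cases continuity of $F$ makes the convergence uniform, and (13) and (5) apply.

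Suppose next that $\sum g(h)/h=\infty$. Use Lemma 4 with $\theta=0$, $N_k=2^k$ and $z^*\equiv1$, and put $\mathbf u=(1/2,1/2)$. Each component series is i.i.d. uniform. By (13), almost surely $\hat x_i\to1/2$ and $\hat C_T(\mathbf u)-F_T(\mathbf u)\to0$.

On the event that $\hat C_T(\mathbf u)\to1/4$, the block frequencies $2F_{2^k}(\mathbf u)-F_{2^{k-1}}(\mathbf u)$ therefore tend to $1/4$. But infinitely many blocks are copied, and on these the data are i.i.d. with density $c_1$. By Chebyshev's inequality and the Borel–Cantelli lemma, the frequencies on those blocks tend to $5/16$. So that event has probability zero.

In (i), necessity follows from Theorem 1, together with part (ii), Lemma 2 and (5). For sufficiency, repeat the proof that (iv) implies (i) in Theorem 1, with $\ell_k=2^k$. The two convergent series give (11). Only blocks $r\le2/\delta+1$ now occur, so we may replace $Y_k^*$ by the maximum of those $Y_r$. Its second moment is at most the sum of theirs, and stationarity is not needed. ∎

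**Proof of Theorem 3.** Apply the stationary construction in dimension one, with the digits in their natural order, to obtain a series $Z_t$. Only rows $j_1<j_2<\cdots$, chosen below, may be special. Let $V_t$ be i.i.d. uniform and independent of all variables in that construction. Define $U_t$ by
$$r_j(U_t)=\begin{cases}r_1(V_t)\,r_j(Z_t),&j\in\{j_1,j_2,\dots\},\\ r_j(Z_t),&\text{otherwise,}\end{cases}$$
and put $\mathbf X_t=(U_t,V_t)$. The map $(z,v)\mapsto(u,v)$ is a measure-preserving involution of the square, up to null sets. So $\mathbf X_t$ is uniform, and the bounds on $\Delta$ in Lemma 3 hold for it.

*Step 1: the scales.* Start with $j_0=0$ and $N_0=1$. At stage $k$, choose $m_k$ with $2^{m_k}\ge2^kN_{k-1}^2$, and put
$$j_k=j_{k-1}+m_k+1,\qquad H_k=N_{k-1}.$$
The address of row $j_k$ consists of the ordinary rows strictly between $j_{k-1}$ and $j_k$. Hence the groups of rows $(j_{k-1},j_k]$ are mutually independent.

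Consider the following auxiliary processes. For each $l<k$, row $j_l$ is either ordinary, or special with parameters $m_l,H_l,N_l$ and some power of two $B_l\le2^l$. Row $j_k$ follows (8) with parameters $m_k,H_k$ and some power of two $B_k\le2^k$, except that all keys are zero and all tables equal one deterministic table $w$. All later rows are ordinary.

The resulting laws of $\{\mathbf X_t\}$ do not depend on $N_k$ or on later choices, since multiplying ordinary rows by $r_1(V_t)$ leaves the joint law unchanged. There are finitely many such laws.

Each is stationary and finitely dependent. Its density has the form (7), where $W(u)$ is $r_{j_k}(u)$ times the value of $w$ at the address digits of $u$. The constant $\theta$ is the probability that a time is not repeated, which does not depend on its address:
$$\theta=\big(1-2^{-m_k}/B_k\big)^{H_k}\ge1-H_k2^{-m_k}\ge1/2.$$
Its pair densities are step functions on a finite grid and vanish wherever $f\otimes f$ does, so $\Delta(h)<\infty$. Thus every auxiliary process lies in $\mathcal A$.

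Choose $t_k>N_{k-1}$ such that $P(\varphi_{t_k}=0)\le2^{-k}$ under all of them, and put $N_k=2t_k$. This defines the $N_k$ without reference to $g$.

*Step 2: the process.* Let $\sum g(N_k)=\infty$. If $g(N_k)<2^{-k}$, make row $j_k$ ordinary. Otherwise make it special, with $B_k$ the least power of two that is at least $1/g(N_k)$. Then $B_k\le2^k$, and $\sum1/B_k=\infty$ over the special rows. The intervals $(N_{k-1},N_k)$ are disjoint, so Lemma 3 gives $\Delta\le g$.

For a special row $j_k$, let
$$G_k=\{\tau(1)=\tau(t_k),\ \kappa_{\tau(1)}=0\}.$$
These events are independent, and $P(G_k)\ge1/(3B_k)$ by (9). Almost surely infinitely many of them occur.

Condition on $G_k$ and on $w_{\tau(1)}=w$. If all rows after $j_k$ were ordinary, $(\mathbf X_1,\dots,\mathbf X_{t_k})$ would have its law under one of the auxiliary processes.

Now consider a special row $j_l$ with $l>k$. If its addresses at times $1,\dots,t_k$ are distinct, its signs at those times are conditionally i.i.d. fair, because they use distinct table entries or distinct signs $e_t$. The addresses fail to be distinct with probability at most $t_k^22^{-m_l}\le2^{-l}$. Since the groups of rows are independent, making all later rows ordinary changes the conditional law of the sample by at most $\sum_{l>k}2^{-l}=2^{-k}$ in total variation.

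Therefore $P(G_k\cap\{\varphi_{t_k}=0\})\le2^{1-k}$. Almost surely only finitely many of these events occur, and so $\varphi_{t_k}=1$ infinitely often. ∎

**Proof of Theorem 4.** For $z\in\{\pm1\}^{\mathbb N}$, let $P_z$ be the law of independent observations with densities $c_{z_t}$. The function $z\mapsto P_z(D)$ is Borel, by the monotone class theorem. One of the sets
$$\{z:P_z(D)\ge1/2\},\qquad\{z:P_z(D)<1/2\}$$
is nonmeager. Call it $\mathcal Z$. By the Baire property, $\mathcal Z$ is comeager in the cylinder given by some word $\sigma$ of length $N_0\ge1$. It thus contains $\bigcap_kO_k$, where the $O_k$ are decreasing dense open subsets of that cylinder.

Given $N_{k-1}$, there is a nonempty word which, appended to any extension of $\sigma$ of length $N_{k-1}$, gives a cylinder contained in $O_k$. To find it, treat the finitely many extensions in turn, lengthening the word each time. Let this word be $z^*$ on $(N_{k-1},N_k]$, which defines $N_k$. Every $z$ that begins with $\sigma$ and agrees with $z^*$ on infinitely many blocks then belongs to $\mathcal Z$.

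Let $\sum g(N_k)=\infty$ and apply Lemma 4 with these blocks. For either value of $\theta$, the signs begin with $\sigma$ with positive probability, and almost surely infinitely many blocks are copied. Hence $P(z\in\mathcal Z)>0$. If $\mathcal Z$ is the first set, the choice $\theta=0$ gives $P(D)>0$. If it is the second, the choice $\theta=1/2$ gives $P(D)<1$. ∎

**Proof of Theorem 5.** Assume (i). Choose integers $t_1<t_2<\cdots$ with
$$\frac1{t_j}\Big(4^j+\sum_{h<t_j}g_0(h)\Big)\le2^{-j}.$$
For $t_j\le T<t_{j+1}$, use the estimator $\hat c_{(j,j),t_j}$. For every process in the class, the bound of Lemma 1 is $O(2^{-j})$. Hence $\hat f_{(j,j),t_j}\to f$ in $L_2$ almost surely, and Lemma 2 gives (ii).

Statement (ii) implies (iii) by inclusion and (iv) by integration.

Under (iii), apply Theorem 3 to the test $\|\hat c_T-1\|_1>1/4$. Under (iv), apply Theorem 4 to the set $D$ on which the estimates converge to $9/32$. This is the value of $C(1/2,1/2)$ for $\theta=1/2$, whereas the value for $\theta=0$ is $1/4$.

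In either case we obtain a single sequence $N_k$ such that $\sum_kg(N_k)<\infty$ for every $g\in\mathcal G$. Monotonicity gives $g(N_k)=O(1/k)$. So (i) holds with $g_0=1/k$ on $[N_k,N_{k+1})$ and $g_0=1$ before $N_1$.

Finally, for any envelope $g_0$, the envelope $\max\{g_0(h),1/h\}^{1/2}$ is not $O(g_0)$. The family of all envelopes therefore fails (i). ∎
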